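# Occupation Kernels Converge at the Root-T Rate Uniformly over All Translation-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wells, Lahouel, Rielly and Jedynak showed that the time-averaged occupation kernel of a trajectory approaches the kernel mean embedding of an invariant measure at rate $T^{-1/2}$. Their theorem concerns one kernel with a Hölder feature map, and they verify its hypotheses for sinks and limit cycles. We remove the Hölder condition. For a class of analytic flows that includes the classical Lorenz system, we prove that the *supremum* of the error over all normalized translation-invariant kernels has order $T^{-1/2}$. We obtain all moments, a limit law and an iterated-logarithm bound. For independent samples from the same measure, this supremum does not even tend to zero. For $C^1$ vector fields the results hold over all isotropic kernels. A kernel that is merely bounded and measurable attains the rate after almost every rigid motion of the data. We also treat noisy, irregularly spaced observations.

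## 1 Introduction

A trajectory of a differential equation can be summarized by averaging a feature map along it. The CLOCK method [WLRJ] clusters time series by comparing these averages in a reproducing kernel Hilbert space (RKHS). Its main guarantee, Theorem A.2 of [WLRJ], is an $O_{\mathbb P}(T^{-1/2})$ error bound for a fixed Hölder kernel. The constant deteriorates as the kernel becomes rougher or narrower, and the chaotic examples of that paper are left open.

For Hölder observables on chaotic attractors much is known. Limit theorems for Lorenz attractors are proved in [HM, BM, AM19], and exponential mixing [AM16] gives the stationary variance bound for a fixed Hölder kernel. Bunimovich and Su [BS] treat certain irregular observables, such as indicators, for hyperbolic maps. Continuity alone gives no rate [Kr]. On the statistical side, bounds uniform in the kernel are available for independent data and families of limited complexity [Sr, NH]. They cannot extend to all translation-invariant kernels, because the empirical characteristic function is not uniformly consistent [FM].

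This paper makes three contributions. (1) It removes the Hölder hypothesis from the theorem of [WLRJ]. (2) It proves the rate and a limit law simultaneously over all translation-invariant kernels, with no restriction on regularity or complexity. (3) It verifies every hypothesis for hyperbolic and Lorenz attractors, for initial conditions with an arbitrary density. To our knowledge, (1) and (2) are new even for uniformly hyperbolic attractors.

The mechanism is that integration along an orbit damps high frequencies. The idea of measuring this effect by the Fourier transform of an occupation measure is taken from the theory of regularization by noise [CG]. The work here is to keep the gain uniform over all times and frequencies, although orbits pass arbitrarily close to equilibria, where the damping disappears.

## 2 Method

### 2.1 Problem setup

Let $f$ be a $C^1$ vector field on $\mathbb R^d$, $d\ge2$, with flow $\Phi_t$. Let $M$ be compact and forward invariant, and let $\mu$ be an invariant probability measure on $M$. For a positive-definite kernel $K$ with feature map $K_x\in H_K$, put
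$$L_T^K(x)=\frac1T\int_0^TK_{\Phi_tx}\,dt,\qquad \hat\mu^K=\int K_x\,d\mu(x).$$
We work in either of two regimes.

- **(I)** The equilibria have $\mu$-measure zero. The class $\mathcal K$ consists of all continuous positive-definite kernels $k(|x-y|)$ with $k(0)\le1$. A *motion* is a map $g(x)=Ox+b$ with $O$ orthogonal.
- **(S)** The field $f$ is real-analytic, and $\mu$-almost no forward orbit lies in an affine hyperplane. The class $\mathcal K$ consists of all continuous positive-definite kernels $k(x-y)$ with $k(0)\le1$. A *motion* is a translation $g(x)=x+b$.

Motions carry Haar measure. The quantity of interest is
$$\mathcal E_T(x)=\sup_{K\in\mathcal K}\|L_T^K(x)-\hat\mu^K\|_{H_K}.$$

A *rough kernel* is any positive-definite Borel kernel on $\mathbb R^d$ that is bounded on bounded sets and has a separable RKHS. Every continuous kernel qualifies. We write $K^g(x,y)=K(gx,gy)$.

### 2.2 Background

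The theorem of [WLRJ] gives $\|L_T^K(X)-\hat\mu^K\|=O_{\mathbb P}(T^{-1/2})$ for a random $X\in M$ under three hypotheses.

- **(K)** The map $x\mapsto K_x$ is Hölder on $M$.
- **(L)** $\int\|L_T^K-\hat\mu^K\|^2\,d\mu=O(1/T)$.
- **(A)** $X$ can be coupled with some $Y\in M$ whose law is absolutely continuous with respect to $\mu$, so that $\sup_{t\ge0}e^{\lambda t}|\Phi_tX-\Phi_tY|<\infty$ almost surely, for some $\lambda>0$.

For the uniform result we replace (L) by a condition on the flow alone. It describes the flow as a functional of a mixing sequence, in the spirit of [BBD]. Call a sequence *rapid* if it is $O(n^{-r})$ for every $r$.

**(B)** There is a stationary sequence $\omega=(\omega_k)_{k\in\mathbb Z}$ in a countable alphabet, with shift $\sigma$, and there are functions $y_0(\omega)\in M$ and $\tau_0(\omega)\ge\tau_*>0$ with the following properties. Write $y_k=y_0\circ\sigma^k$, $\tau_k=\tau_0\circ\sigma^k$ and $\bar\tau=\mathbb E\tau_0$.

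- (B1) All moments of $\tau_0$ are finite, $y_1=\Phi_{\tau_0}y_0$, and $\mu=\bar\tau^{-1}\mathbb E\int_0^{\tau_0}\delta_{\Phi_ty_0}\,dt$.
- (B2) The $\beta$-mixing coefficients $\beta(n)$ of $\omega$ are rapid.
- (B3) There are $c>0$ and functions $(y^{(n)},\tau^{(n)})\in M\times[0,\infty)$ of $\omega_{-n},\dots,\omega_n$ such that $\mathbb P(|y_0-y^{(n)}|+|\tau_0-\tau^{(n)}|>e^{-cn})$ is rapid.

The flow itself need not be mixing.

### 2.3 Removing the Hölder condition

Full proofs of all statements are in the appendices.

**Theorem 1.** *Assume (A), and either (I) or (S). Then, almost surely,*
$$\sup_{T>0}\ \sup_{K\in\mathcal K}\ T\,\|L_T^K(X)-L_T^K(Y)\|<\infty .$$
*Consequently every $K\in\mathcal K$ satisfying (L) has $\|L_T^K(X)-\hat\mu^K\|=O_{\mathbb P}(T^{-1/2})$. If $K$ is any rough kernel, both conclusions hold for the single kernel $K^g$, for almost every motion $g$.*

### 2.4 Rate of convergence

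The following is our main result.

**Theorem 2.** *Assume (A), (B), and either (I) or (S).*

**(a)** *For every $p\ge1$ there is $C_p$ such that $\int\mathcal E_T^{\,p}\,d\mu\le C_pT^{-p/2}$ for all $T\ge1$.*

**(b)** *As $T\to\infty$,*
$$\sqrt T\,\sup_{K\in\mathcal K}\|L_T^K(X)-\hat\mu^K\|_{H_K}\ \Longrightarrow\ \sup_u\|G(u)\|.$$
*Here $G$ is a centered Gaussian process indexed by frequency. It is continuous, vanishes at infinity, and does not depend on the law of $X$. Moreover, $\mathcal E_T(X)=O(\sqrt{\log\log T/T})$ almost surely.*

**(c)** *Let $K$ be a rough kernel. For almost every motion $g$, the kernel $K^g$ satisfies (L), the vector $\sqrt T\,(L_T^{K^g}(X)-\hat\mu^{K^g})$ converges in law to a centered Gaussian element of $H_{K^g}$, and its norm is almost surely $O(\sqrt{\log\log T})$. If $K\in\mathcal K$, or if $K$ satisfies (K), this holds for $g=\mathrm{id}$.*

**Proof sketch.** By Bochner's theorem, $\mathcal E_T$ is the supremum norm of a Fourier transform. In this norm an orbit segment depends in a Hölder manner on its starting point, away from a degenerate set that is rarely approached. We split the frequencies into shells $|u|\approx e^j$. A martingale inequality controls the supremum over a shell at a cost of $\sqrt j$, while the damping gains every power of $j$.

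**Remark.** Part (b) permits any data-dependent choice of $K\in\mathcal K$, including its bandwidths. The error in the time average of any fixed $C^\infty$ function is at most a constant times $\mathcal E_T$, by Fourier inversion. Hence the exponent $1/2$ is optimal as soon as one such function has positive asymptotic variance.

### 2.5 Application to sampled time series

Let $t_0=0$ and $t_{n+1}=T$, and let $t_1<\dots<t_n$ be ordered independent uniform times in $[0,T]$. Let $\epsilon_0,\dots,\epsilon_{n+1}$ be i.i.d. with any law $Q$. The times, the noise and $X$ are mutually independent. With $v_k$ the trapezoidal weights, the estimator used by CLOCK is
$$\tilde L^K=\frac1T\sum_{k=0}^{n+1}v_k\,K_{\Phi_{t_k}X+\epsilon_k}.$$

**Corollary 3.** *There is an absolute constant $C$ such that, for every fixed $K\in\mathcal K$,*
$$\mathbb E\Big[\big\|\tilde L^K-\widehat{\mu*Q}^{\,K}\big\|^2\,\Big|\,X\Big]^{1/2}\le\mathcal E_T(X)+Cn^{-1/2}.$$
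*Under the hypotheses of Theorem 2, the error is therefore $O_{\mathbb P}(T^{-1/2}+n^{-1/2})$, with constants independent of $K$ and $Q$.*

## 3 Examples

### 3.1 Chaotic attractors

An attractor here is a transitive attracting set. It is *singular-hyperbolic* if its equilibria are hyperbolic and it has a dominated splitting $E^s\oplus E^{cu}$, with $E^s$ uniformly contracted and $E^{cu}$ two-dimensional and uniformly area-expanded.

**Theorem 4.** *Let $f$ be $C^2$. Let $\Lambda\subset M$ be a singular-hyperbolic attractor, or a hyperbolic attractor without equilibria (possibly a cycle), with physical measure $\mu$. Let $X\in M$ have a density and lie almost surely in the basin of $\Lambda$. Then (A), (B) and (I) hold.*

*If $f$ is analytic and $\operatorname{supp}\mu$ lies in no affine hyperplane, then (S) holds. The condition on the support is automatic when $d=3$ and $\mu$ is not carried by a cycle.*

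The Lorenz attractor with parameters $(10,28,8/3)$ is singular-hyperbolic [Tu]. So Theorem 2 applies to it in regime (S), and also to the Van der Pol cycles. This covers all four kernels used in [WLRJ].

Part (c) also has a scalar consequence. For *every* Borel set $B\subset\mathbb R^3$ and almost every $b$, the time a Lorenz trajectory spends in $B+b$ obeys a central limit theorem, possibly with zero variance.

### 3.2 Ablation of the hypotheses

**Proposition 5.** *Let $b_T>0$ tend to zero.*

1. *At a hyperbolic sink, with $X$ not an equilibrium, some continuous isotropic kernel has error that is not $O_{\mathbb P}(b_T)$, although (L) and (A) hold.*
2. *The same occurs for a translation-invariant kernel and a planar attracting cycle of an analytic field in $\mathbb R^3$.*
3. *If $\mu$ is ergodic and not carried by one orbit, and $X\sim\mu$, then some continuous kernel has error that is not $O_{\mathbb P}(b_T)$.*
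4. *In regime (S), every finitely supported probability measure $\nu$ has $\sup_{K\in\mathcal K}\|\hat\nu^K-\hat\mu^K\|\ge1$.*

Thus the conditions on equilibria and hyperplanes cannot be dropped, and neither can the exceptional set of motions. Item 4 shows that Theorem 2(b) in regime (S) has no analogue for finite samples.

## 4 Discussion

### 4.1 Limitations

We do not verify (A) or (B) for Lorenz-96, the Kuramoto model, or the second Lorenz parameter set of [WLRJ]. For sinks the original theorem remains the appropriate one. The constants in Theorem 2 are not explicit.

### 4.2 Conclusion and future work

On hyperbolic and Lorenz attractors, the motion of the trajectory supplies the regularity previously required of the kernel. A natural next step is to estimate the law of $G$ from one trajectory. This would calibrate comparisons between time series for all kernels simultaneously.

# Supplementary Materials

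## A Theoretical results

**Setting.** For a finite signed measure $m$ on $M$, write $m(\psi)=\int\psi\,dm$ and $m(K)=\int K_x\,dm(x)$. Define
$$a_{x,s}=\int_0^s\delta_{\Phi_tx}\,dt,\qquad \Delta_s(x)=a_{x,s}-s\mu .$$
For $u\in\mathbb R^q$ we define unit vectors $e_u(x)$ in a Hilbert space $\mathcal H$, regarded as real.

- In regime (S): $q=d$, $\mathcal H=\mathbb C$ and $e_u(x)=e^{iu\cdot x}$.
- In regime (I): $q=1$, $\mathcal H=L^2(S^{d-1};\mathbb C)$ with normalized measure, and $e_u(x)(\theta)=e^{iu\theta\cdot x}$.

Put $\mathcal Fm(u)=m(e_u)$ and $\|m\|_*=\sup_u\|\mathcal Fm(u)\|$. This norm is at most the total variation.

By Bochner's theorem, each $K\in\mathcal K$ satisfies $\|m(K)\|^2=\int|m(e^{i\xi\cdot x})|^2\,d\varrho(\xi)$. Here $\varrho$ ranges over the measures of mass at most one that are symmetric in regime (S), or rotation invariant in regime (I). Hence
$$\sup_{K\in\mathcal K}\|m(K)\|=\|m\|_*,\qquad \mathcal E_T(x)=T^{-1}\|\Delta_T(x)\|_*. \tag{1}$$
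Constants $C$ may change from line to line.

### A.1 Orbit segments

**Lemma A.1.** *There are $\alpha,\gamma>0$ and a Lipschitz function $w:M\to[0,\infty)$, with $\mu(w=0)=0$, such that for $x,y\in M$ and $s\ge0$,*
$$|\Phi_sx-\Phi_sy|\le e^{\alpha s}|x-y|,\qquad e^{-\alpha s}w(x)\le w(\Phi_sx)\le e^{\alpha s}w(x), \tag{2}$$
$$\|\mathcal Fa_{x,s}(u)\|\le Ce^{Cs}\,(|u|\,w(x))^{-\gamma}. \tag{3}$$

*Proof.* The first inequality is Gronwall's. Once (2) is known, it suffices to prove (3) for $s$ below a fixed small $s_0$, since longer segments can be subdivided. Write $x_t=\Phi_tx$.

*Regime (I).* Take $w=|f|$. The equation $\frac d{dt}f(x_t)=Df(x_t)f(x_t)$ gives (2). It also gives $|f(x_t)-f(x)|\le w(x)/2$ for $t\le s_0$. Thus $|x_t-x_{t'}|\ge w(x)|t-t'|/2$ on $[0,s_0]$. Since $d\ge2$, the Fourier transform of the spherical measure is bounded by $C|z|^{-1/2}$. Therefore
$$\|\mathcal Fa_{x,s}(u)\|^2\le C\int_0^s\!\!\int_0^s(|u|\,w(x)\,|t-t'|)^{-1/2}\,dt\,dt'\le C(|u|\,w(x))^{-1/2}.$$

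*Regime (S).* Define analytic functions of $(x,\theta)\in\mathbb R^{2d}$ by $h_1=\theta\cdot f(x)$ and $h_{k+1}=f\cdot\nabla_xh_k$. Then $h_k(x_t,\theta)$ is the $k$th derivative of $t\mapsto\theta\cdot x_t$.

The ring of analytic germs at a point is Noetherian. So each point has a neighborhood on which $h_{n+1}=\sum_{k\le n}c_kh_k$, for some $n$ and some analytic $c_k$. Applying $f\cdot\nabla_x$ repeatedly shows that every later $h_j$ has such a representation on the same neighborhood. By compactness there is $N\ge2$ such that, with $\mathbf h=(h_1,\dots,h_N)$,
$$|h_{N+1}|\le C|\mathbf h|\quad\text{on }M\times S^{d-1}.$$
Consequently $|\frac d{dt}\mathbf h(x_t,\theta)|\le\alpha|\mathbf h(x_t,\theta)|$ for a suitable $\alpha$.

The function $w(x)=\min_{|\theta|=1}|\mathbf h(x,\theta)|$ is Lipschitz and satisfies (2). If $w(x)=0$, then $\theta\cdot x_t$ is constant for some unit $\theta$. Hence $\mu(w=0)=0$.

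Fix $u=r\theta$ with $r>0$, and put $W=|\mathbf h(x,\theta)|\ge w(x)$. We may assume $rW\ge1$. Choose $s_0$ so that $|\mathbf h(x_t,\theta)-\mathbf h(x,\theta)|\le W/(2\sqrt N)$ for $t\le s_0$. Then some $k\le N$ has $|h_k(x_t,\theta)|\ge W/(2\sqrt N)$ throughout $[0,s_0]$.

For $k\ge2$, van der Corput's lemma [St, Ch. VIII, Prop. 2] states that $|\varphi^{(k)}|\ge\rho$ on an interval implies $|\int e^{i\varphi}|\le C_k\rho^{-1/k}$. This gives the bound $C(rW)^{-1/k}$. For $k=1$, integration by parts together with $|h_2|\le2W$ gives $C(rW)^{-1}$. So (3) holds with $\gamma=1/N$. ∎

**Lemma A.2.** *Let $\kappa=\gamma/(1+\gamma)$. If $w(x)>0$, then*
$$\|a_{x,s}-a_{y,s}\|_*\le Ce^{Cs}\big(|x-y|/w(x)\big)^\kappa .$$

*Proof.* If $w(y)<w(x)/2$, then $|x-y|/w(x)$ is bounded below, because $w$ is Lipschitz. The trivial bound $2s$ then suffices. Otherwise (2) and (3) give
$$\|\mathcal F(a_{x,s}-a_{y,s})(u)\|\le Ce^{Cs}\min\big\{|u||x-y|,\ (|u|w(x))^{-\gamma}\big\}.$$
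Take the geometric mean with weights $\kappa$ and $1-\kappa$. The powers of $|u|$ cancel. ∎

**Lemma A.3.** *Let $K$ be a rough kernel, and let $\mathcal G_R$ be the set of motions with $|b|\le R$. Then*
$$\int_{\mathcal G_R}\|m(K^g)\|\,dg\le C_{K,R}\,\|m\|_* .$$

*Proof.* Let $\psi(x)=K_x$ on a ball containing $gM$ for all $g\in\mathcal G_R$, and let $\psi=0$ elsewhere. Then $\psi\in L^2(\mathbb R^d;H_K)$ and $\|m(K^g)\|=\|m(\psi\circ g)\|$. Let $\tilde\psi$ be the unitary Fourier transform of $\psi$. Plancherel's theorem gives
$$\int_{\mathbb R^d}\Big\|\int\psi(Ox+b)\,dm(x)\Big\|^2db=\int\|\tilde\psi(\xi)\|^2\,\Big|\int e^{i\xi\cdot Ox}\,dm(x)\Big|^2d\xi .$$
In regime (S), $O$ is the identity and the last factor is at most $\|m\|_*^2$. In regime (I), its average over $O$ equals $\|\mathcal Fm(|\xi|)\|^2\le\|m\|_*^2$. Cauchy–Schwarz on $\mathcal G_R$ finishes the proof. ∎

**Proof of Theorem 1.** By (2), the function $\log w\circ\Phi_1-\log w$ is bounded on $\{w>0\}$. Birkhoff's theorem shows that $n^{-1}\log w\circ\Phi_n$ converges $\mu$-almost everywhere. By invariance it tends to zero in measure, so the limit is zero. Thus $w(\Phi_nY)=e^{o(n)}$ almost surely. Lemma A.2 and (A) now give
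$$\sum_{n\ge0}\ \sup_{s\le1}\|a_{\Phi_nX,s}-a_{\Phi_nY,s}\|_*<\infty\quad\text{a.s.} \tag{4}$$
Together with (1), this is the first assertion.

For a rough kernel, (4), Lemma A.3 and Fubini's theorem show that, for almost every $g$,
$$\sum_n\|(a_{\Phi_nX,1}-a_{\Phi_nY,1})(K^g)\|<\infty\quad\text{a.s.}$$
The last, incomplete time interval contributes a bounded amount.

We conclude as in [WLRJ]. By (L), the variables $\sqrt T\|L_T^K-\hat\mu^K\|$ are tight under $\mu$. They are therefore tight under the law of $Y$, which is absolutely continuous. Replacing $Y$ by $X$ changes them by $O(T^{-1/2})$. ∎

### A.2 Sums over returns

Assume (B). Replacing $\tau^{(n)}$ by $\min(\tau^{(n)},n)$ preserves (B3), so we take $\tau^{(n)}\le n$. Define
$$\zeta_k=\Delta_{\tau_k}(y_k),\qquad \zeta^{(n)}=\Delta_{\tau^{(n)}}(y^{(n)}),\qquad S_n=\sum_{k=0}^{n-1}\zeta_k .$$
By (B1), $\mathbb E\zeta_0=0$. We write $\|\cdot\|_p$ for $L^p(\mathbb P)$ norms, and $\ell_n=\sqrt{n\log\log(n+20)}$.

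**Lemma A.4.** *For every $p\ge1$, the following sequences are rapid:*
$$\mathbb E\|\zeta_0-\zeta^{(n)}\|_*,\qquad \chi_n:=\Big\|\sup_{|u|\ge e^n}\|\mathcal F\zeta_0(u)\|\Big\|_p .$$
*If $K$ satisfies (K), then $\mathbb E\|(\zeta_0-\zeta^{(n)})(K)\|$ is rapid as well.*

*Proof.* We first show that $\mathbb P(w(y_0)<e^{-\sqrt n})$ is rapid. By (B1), (2) and $\mu(w=0)=0$, we have $w(y_0)>0$ almost surely. Choose $c_0>0$ with $\mathbb P(w(y_0)>3c_0)\ge1/2$. By (B3), the sequence $\mathbb P(|w(y_0)-w(y^{(l)})|>c_0)$ is rapid in $l$. In particular $\mathbb P(w(y^{(l)})>2c_0)\ge1/3$ for large $l$.

The events $\{w(y^{(l)}\circ\sigma^{3li})\le2c_0\}$, $1\le i\le l$, depend on blocks of symbols at distance at least $l$ from each other. Their intersection has probability at most $(2/3)^l+l\beta(l)$. So, outside an event whose probability is rapid in $l$, some $1\le k\le3l^2$ has $w(y_k)>c_0$, and also $\tau_j\le l$ for $0\le j<3l^2$. Then (2) gives $w(y_0)\ge c_0e^{-3\alpha l^3}$. Taking $l=\lfloor n^{1/8}\rfloor$ proves the claim.

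It follows that the event
$$\Omega_n=\big\{\tau_0\le\sqrt n,\ \ w(y_0)\ge e^{-\sqrt n},\ \ |y_0-y^{(n)}|+|\tau_0-\tau^{(n)}|\le e^{-cn}\big\}$$
has a complement of rapid probability. On $\Omega_n$, Lemmas A.1 and A.2 give
$$\|\zeta_0-\zeta^{(n)}\|_*\le Ce^{C\sqrt n-\kappa cn}+2e^{-cn},\qquad \sup_{|u|\ge e^n}\|\mathcal Fa_{y_0,\tau_0}(u)\|\le Ce^{C\sqrt n-\gamma n}.$$
Off $\Omega_n$, use the bounds $2(\tau_0+n)$ and $\tau_0$, respectively, with Cauchy–Schwarz. Since $\mathcal F\mu=\bar\tau^{-1}\mathbb E\mathcal Fa_{y_0,\tau_0}$, the sequence $\sup_{|u|\ge e^n}\|\mathcal F\mu(u)\|$ is also rapid. This proves the first two assertions.

If $K$ has Hölder exponent $\kappa'$, replace Lemma A.2 by the bound $\|(a_{x,s}-a_{y,s})(K)\|\le Cs(e^{\alpha s}|x-y|)^{\kappa'}$. ∎

A separable Banach space is *$D$-smooth*, for $D\ge1$, if $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2$. For $r\ge2$, scalar $L^r$ is $\sqrt{r-1}$-smooth [Pi, Prop. 2.1]. So is $\ell^r(\mathcal H)$, which embeds isometrically in $L^r$ by means of Gaussian variables.

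Let $M_n$ be a martingale in a $D$-smooth space, with stationary differences distributed as $\mathsf d$. For $p\ge2$,
$$\Big\|\max_{k\le n}\|M_k\|\Big\|_p\le C_pD\sqrt n\,\|\mathsf d\|_p,\qquad \mathbb E\sup_n\frac{\|M_n\|}{\ell_n}\le CD\|\mathsf d\|_2 . \tag{5}$$
These follow from [Pi, Thm 4.1] and [Cu, Thm 2.3]. The next lemma combines them with the projection method of Gordin and Hannan.

**Lemma A.5.** *Let $\psi$ be a Borel map from $M$ to the unit ball of a $D$-smooth space. Suppose that $\mathbb E\|(\zeta_0-\zeta^{(n)})(\psi)\|\le\varepsilon_n$ for a rapid sequence $(\varepsilon_n)$. Then, for $p\ge2$,*
$$\frac1{\sqrt n}\Big\|\max_{k\le n}\|S_k(\psi)\|\Big\|_p+\mathbb E\sup_k\frac{\|S_k(\psi)\|}{\ell_k}\le CD\,\|\zeta_0(\psi)\|_p^{1/2},$$
*where $C$ depends only on $p$, $(\varepsilon_n)$ and the data in (B). If the space is Hilbert, $S_n(\psi)/\sqrt n$ converges in law to a centered Gaussian element.*

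*Proof.* Put $\xi=\zeta_0(\psi)$, and let $\mathbb E_i$ denote conditional expectation given $(\omega_j)_{j\le i}$. The variable $\zeta^{(n)}(\psi)$ depends only on $\omega_{-n},\dots,\omega_n$ and has norm at most $2n$. Since $\mathbb E\xi=0$,
$$\|\xi-\mathbb E_n\xi\|_1\le2\varepsilon_n,\qquad \|\mathbb E_{-2n}\xi\|_1\le2\varepsilon_n+4n\beta(n).$$
Hence $\xi=\sum_{i\in\mathbb Z}d_i$ with $d_i=\mathbb E_i\xi-\mathbb E_{i-1}\xi$, and $\|d_i\|_1$ is rapid in $|i|$.

Also $\|d_i\|_r\le2\|\xi\|_r\le4\|\tau_0\|_r$ for every $r$. Interpolation gives $\|d_i\|_p\le\eta_{|i|}$, for a rapid sequence $\eta$ depending only on the stated data. Therefore
$$\sum_i\|d_i\|_p\le\sum_i\big(2\|\xi\|_p\,\eta_{|i|}\big)^{1/2}\le C\|\xi\|_p^{1/2}.$$
For each $i$, the sequence $(d_i\circ\sigma^k)_k$ consists of stationary martingale differences. Apply (5) and sum over $i$.

For the last assertion, let $\mathsf d=\sum_id_i\circ\sigma^{-i}$, which is a martingale difference. Telescoping gives
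$$\Big\|S_n(\psi)-\sum_{k<n}\mathsf d\circ\sigma^k\Big\|_2\le2\sum_i|i|\,\|d_i\|_2<\infty .$$
The shift is ergodic by (B2). The Billingsley–Ibragimov central limit theorem therefore applies to every finite-dimensional projection of the martingale. By orthogonality of the increments, the complementary projections, divided by $\sqrt n$, are small in $L^2$ uniformly in $n$. ∎

**Lemma A.6.** *For every $p\ge2$, $\|\max_{k\le n}\|S_k\|_*\|_p\le C_p\sqrt n$. Almost surely, $\|S_n\|_*=O(\ell_n)$. Finally, $Z_n=\mathcal FS_n/\sqrt n$ converges in law in $C_0(\mathbb R^q;\mathcal H)$ to a centered Gaussian process.*

*Proof.* **Discretization.** Choose a Schwartz function $\varphi$ on $\mathbb R^q$ with $\int\varphi(v)e^{-iv\cdot z}\,dv=1$ whenever $|z|\le\max_M|x|$. Then $\mathcal Fm=\varphi*\mathcal Fm$ for every $m$ on $M$. This gives Bernstein's inequality
$$\operatorname{Lip}(\mathcal Fm)\le C\|m\|_* . \tag{6}$$
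For all sufficiently small $\delta$ it follows that $\|m\|_*\le2\sup_{u\in\delta\mathbb Z^q}\|\mathcal Fm(u)\|$.

**Shells.** Let $\Gamma_0$ be the set of points of $\delta\mathbb Z^q$ with $|u|<e$. For $j\ge1$, let $\Gamma_j$ be the set of those with $e^j\le|u|<e^{j+1}$. As in Nemirovski's inequality, put
$$r_j=2+\log\#\Gamma_j,\qquad \psi_j(x)=e^{-1}(e_u(x))_{u\in\Gamma_j}\in\ell^{r_j}(\Gamma_j;\mathcal H).$$
Then
$$e^{-1}\max_{\Gamma_j}\|\mathcal Fm\|\le\|m(\psi_j)\|\le\max_{\Gamma_j}\|\mathcal Fm\|\le\|m\|_* .$$
By Lemma A.4, Lemma A.5 applies to every $\psi_j$ with the *same* sequence $\varepsilon_n=\mathbb E\|\zeta_0-\zeta^{(n)}\|_*$. The smoothness constant is at most $C_\delta\sqrt{j+1}$. Moreover $\|\zeta_0(\psi_j)\|_p\le\chi_j$, where we set $\chi_0=2\|\tau_0\|_p$.

Let $\|m\|_{\ge J}$ be the supremum of $\|\mathcal Fm\|$ over $\bigcup_{j\ge J}\Gamma_j$. Summing over shells gives
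$$\frac1{\sqrt n}\Big\|\max_{k\le n}\|S_k\|_{\ge J}\Big\|_p+\mathbb E\sup_k\frac{\|S_k\|_{\ge J}}{\ell_k}\le C_{\delta,p}\sum_{j\ge J}\sqrt{(j+1)\chi_j}. \tag{7}$$
The series converges because $\chi_j$ is rapid. Taking $J=0$ proves the first two assertions.

**Limit law.** By Lemma A.4, $Z_n\in C_0$ almost surely. Let $\Pi Z_n$ be the piecewise multilinear function that equals $Z_n$ on $\bigcup_{j<J}\Gamma_j$ and vanishes at all other grid points. By (6),
$$\|Z_n-\Pi Z_n\|_\infty\le C\delta\|Z_n\|_\infty+\|S_n\|_{\ge J}/\sqrt n .$$
We already know that $\sup_n\mathbb E\|Z_n\|_\infty<\infty$. Choosing first $\delta$ and then $J$ in (7) makes $\sup_n\mathbb E\|Z_n-\Pi Z_n\|_\infty$ arbitrarily small.

For fixed $\delta$ and $J$, the sequence $\Pi Z_n$ converges in law, by Lemma A.5 in a finite product of copies of $\mathcal H$. So the laws of $Z_n$ are Cauchy in the bounded Lipschitz metric on the Polish space $C_0$, and they converge. The marginals of the limit at finitely many frequencies are centered Gaussian, again by Lemma A.5. ∎

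### A.3 Proof of Theorem 2

Let $N_T$ be the largest $n\ge0$ with $\tau_0+\dots+\tau_{n-1}\le T$. Then $N_T\le T/\tau_*$, and $N_T/T\to1/\bar\tau$ almost surely. For $0\le s<\tau_0$,
$$\|\Delta_T(\Phi_sy_0)-S_{N_T}\|_{\rm TV}\le2\tau_0+2\tau_{N_T}. \tag{8}$$
The right side is $o(\sqrt T)$ almost surely, by Borel–Cantelli.

**(a)** Put $n=\lceil T/\tau_*\rceil$. By (B1) and (8),
$$\int\|\Delta_T\|_*^p\,d\mu\le\bar\tau^{-1}\,\mathbb E\Big[\tau_0\Big(\max_{k\le n}\|S_k\|_*+4\max_{0\le k\le n}\tau_k\Big)^p\Big].$$
Apply Cauchy–Schwarz, Lemma A.6 with exponent $2p$, and the bound $\|\max_{0\le k\le n}\tau_k\|_{2p}\le(n+1)^{1/(2p)}\|\tau_0\|_{2p}$. The result is $O(T^{p/2})$, and (1) gives (a).

**(b)** Lemma A.6 and (8) give the iterated-logarithm bound for $\mu$-almost every starting point. It therefore holds for $Y$, and by Theorem 1 for $X$.

For the limit law, let $\rho$ be the density of $Y$ with respect to $\mu$. Give the pair $(\omega,s)$ the law
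$$\bar\tau^{-1}\rho(\Phi_sy_0)\,\mathbf 1_{0\le s<\tau_0}\,d\mathbb P\,ds.$$
Then $\Phi_sy_0$ has the law of $Y$, and the marginal $\mathbb P'$ of $\omega$ is absolutely continuous with respect to $\mathbb P$.

We use [Zw, Thm 1]. For an ergodic shift, it states that if variables $Z_n$ in a separable metric space converge in law under $\mathbb P$, and $\operatorname{dist}(Z_n\circ\sigma,Z_n)\to0$ in probability, then they have the same limit under every $\mathbb P'\ll\mathbb P$. It applies here because $\|Z_n\circ\sigma-Z_n\|_\infty\le2(\tau_0+\tau_n)/\sqrt n$.

Let $n_T=\lfloor T/\bar\tau\rfloor$. For small fixed $\varepsilon>0$, stationarity and Lemma A.6 give
$$\mathbb E\max_{|k-n_T|\le\varepsilon T}\|S_k-S_{n_T}\|_*\le C\sqrt{\varepsilon T}.$$
So $\|S_{N_T}-S_{n_T}\|_*/\sqrt T\to0$ in probability under $\mathbb P$, and hence under $\mathbb P'$. By (8), $\mathcal F\Delta_T(Y)/\sqrt T$ converges in law to $G$, defined as $\bar\tau^{-1/2}$ times the limit in Lemma A.6. Theorem 1 lets us replace $Y$ by $X$. Taking supremum norms and using (1) proves (b).

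**(c)** By Lemmas A.3 and A.4, for all positive integers $r$ and $R$,
$$\int_{\mathcal G_R}\sum_nn^r\,\mathbb E\|(\zeta_0-\zeta^{(n)})(K^g)\|\,dg<\infty .$$
So, for almost every $g$, a constant multiple of the feature map of $K^g$ satisfies the hypothesis of Lemma A.5. If $K\in\mathcal K$ or (K) holds, Lemma A.4 gives this directly for $g=\mathrm{id}$.

Lemma A.5 then supplies the maximal inequality, the iterated-logarithm bound and the central limit theorem for $S_n(K^g)$. These are the only properties of $S_n$ used in (a) and (b), so those arguments prove (c) for $Y$. Theorem 1 transfers the conclusions to $X$. In the Hölder case the transfer is immediate, since $\int_0^\infty\|K_{\Phi_tX}-K_{\Phi_tY}\|\,dt<\infty$. ∎

### A.4 Verification for the systems of Section 3.1

We use two known descriptions of these attractors.

**(F1)** There is a cross-section $\Sigma$, contained in finitely many smooth transversals, that almost every orbit in the basin meets. It has a return map $P$ with return time bounded below. Projection $\pi$ along local weak stable manifolds semiconjugates $P$ to an expanding map $\bar P$, and $\pi_*\mathrm{vol}_\Sigma\ll\mathrm{Leb}$. The Cesàro averages of $\bar P^n_*\mathrm{Leb}$, normalized, converge in $L^1$ to a probability measure $\bar\nu\ll\mathrm{Leb}$. This measure equals $\pi_*\nu$ for a $P$-invariant probability $\nu$ on $\Sigma\cap\Lambda$ whose suspension is $\mu$.

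**(F2)** There is an induced map $F=\Phi_\tau$ on a subset of $\Sigma\cap\Lambda$, with an invariant probability whose suspension is $\mu$. The time $\tau$ is bounded below and has all moments. The itinerary with respect to a countable partition is exponentially $\beta$-mixing. There is $\vartheta<1$ such that, if $y$ and $y'$ have the same itinerary at times $0,\dots,2n$, then
$$|F^ny-F^ny'|+|\tau(F^ny)-\tau(F^ny')|\le C\,\tau(F^ny)\,\vartheta^n .$$

For hyperbolic attractors both descriptions come from Markov sections [Bo, BR], passing to a power on a cyclic class in (F2). For a cycle, the quotient and the alphabet are single points. For singular-hyperbolic attractors, (F1) is the construction of [APPV] and [AM19, §§3–9], with the $L^1$ convergence given by [Ke]. In that case (F2) is the Young tower with dynamically Hölder roof function of [AM19, §§8–9] and [BM, §6]. Its quotient is a full-branch Gibbs–Markov map, whose itinerary is exponentially $\psi$-mixing, and hence $\beta$-mixing [AD].

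**Proof of Theorem 4.**

*Condition (B).* Pass to the natural extension in (F2), and let $\omega$ be the itinerary. In each cylinder $[\omega_{-n},\dots,\omega_n]$ choose one orbit, and let $(y^{(n)},\tau^{(n)})$ be its value of $(y_0,\tau_0)$. Applying (F2) at time $-n$ bounds the approximation error by $C\tau_0\vartheta^n$. This shows that $(y_0,\tau_0)$ is a function of $\omega$, and Markov's inequality gives (B3). Conditions (B1) and (B2) are part of (F2).

*Condition (A).* Let $E$ be the set where the density of $\bar\nu$ is positive, and let $B$ be the set of points whose $\bar P$-orbit misses $E$. Since $B\subset\bar P^{-n}B$ for every $n$, (F1) gives $\mathrm{Leb}(B)\le\bar\nu(B)=0$. So there is a measurable time $s\ge0$ such that, almost surely, $z=\Phi_sX\in\Sigma$ and $\pi z\in E$.

The map $(z,s)\mapsto\Phi_{-s}z$ is $C^1$ between $d$-dimensional manifolds, so it sends null sets to null sets. As $X$ has a density, $(z,s)$ has a density on $\Sigma\times\mathbb R$. In particular, the law of $\pi z$ is absolutely continuous with respect to $\mathrm{Leb}|_E$, and hence with respect to $\bar\nu$.

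Given $(z,s)$, draw $z'$ from the conditional measure of $\nu$ on the leaf $\pi^{-1}(\pi z)$. The law of $z'$ is absolutely continuous with respect to $\nu$. There is a time $s'=s'(z,z')$ such that $z$ lies on the strong stable manifold of $\Phi_{s'}z'$. Put $Y=\Phi_{s'-s}z'\in\Lambda$. The orbits of $X$ and $Y$ then approach each other at a fixed exponential rate.

Given $(z,z')$, the time $s$ has a density. Hence the law of $(z',s'-s)$ is absolutely continuous with respect to $\nu\times\mathrm{Leb}$. By the suspension formula and invariance, the preimage of a $\mu$-null set under $(z',t)\mapsto\Phi_tz'$ is $\nu\times\mathrm{Leb}$-null. Thus the law of $Y$ is absolutely continuous with respect to $\mu$.

*The regimes.* A suspension over a transversal gives no mass to equilibria, so (I) holds. The measure $\mu$ is ergodic, so almost every forward orbit is dense in its support. This gives (S) under the stated conditions.

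Finally, suppose that $d=3$ and $\operatorname{supp}\mu$ lies in a plane. Orbits in the support are then orbits of the planar field obtained by projecting $f$ to that plane. By the Poincaré–Bendixson theorem, recurrent orbits are fixed or periodic. So $\mu$ is carried by a cycle. ∎

## B Approximating the occupation kernel

**Proof of Corollary 3.** Condition on $X$ and rescale time to $[0,1]$. Let $\psi(t)=\int K_{\Phi_{Tt}X+z}\,dQ(z)$, so that $\|\psi\|\le1$, and let $V=\sum_kv_k\psi(t_k)$. Each spacing between consecutive times has second moment $2/((n+1)(n+2))$.

Given the times, the noise terms are independent. Hence $\mathbb E\|\tilde L^K-V\|^2\le\mathbb E\sum_kv_k^2\le C/n$.

Deleting one of the $n$ uniform points changes $V$ by at most the sum of its two adjacent spacings. The Efron–Stein inequality, applied to each coordinate in $H_K$, gives $\mathbb E\|V-\mathbb EV\|^2\le C/n$.

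A uniform point located at $t$ has expected weight $(2-t^n-(1-t)^n)/(2n)$, and the two endpoints have expected weight $O(1/n)$. Therefore $\|\mathbb EV-\int_0^1\psi\|\le C/n$.

Finally,
$$\int_0^1\psi\,dt-\widehat{\mu*Q}^{\,K}=T^{-1}(\Delta_T(X)*Q)(K).$$
Convolution with $Q$ multiplies the Fourier transform by a function of modulus at most one. By Bochner's formula, this vector has norm at most $\mathcal E_T(X)$. ∎

## C Counterexamples

**Proof of Proposition 5.**

1. Here $\mu$ is a point mass, (L) is trivial, and (A) holds with $Y$ the sink. Let $K_r$ be the Gaussian kernel of bandwidth $r$. As $r\to0$, $\|m(K_r)\|^2$ tends to the sum of the squared atoms of $m$. The measure $a_{X,T}$ has no atoms, so for fixed $T$ the squared error tends to one. Choose $T_j\to\infty$ with $b_{T_j}\le2^{-j}$. Choose $r_j$ so that the squared error of $K_{r_j}$ at time $T_j$ exceeds $1/2$ with probability at least $1/2$. For $K=\sum_{j\ge1}2^{-j}K_{r_j}$, the error divided by $b_{T_j}$ then exceeds $2^{(j-1)/2}$ with probability at least $1/2$.

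2. Take the product of the Van der Pol system with $\dot z=-z$, starting from $z\ne0$. Apply the construction of item 1 to kernels that depend only on $z$.

3. This is the phenomenon of [Kr]. Fix $T$. By Rokhlin's lemma for aperiodic flows, there is a tower of height much larger than $T$ and of measure close to one. Approximate the indicator of its lower half in $L^1(\mu)$ by a continuous $\phi_T:M\to[0,1]$. Then $|\Delta_T(\phi_T)|\ge T/4$ on a set of measure at least $1/2$. So the linear maps $\phi\mapsto\Delta_T(\phi)/(Tb_T)$, $T\in\mathbb N$, from $C(M)$ to $L^0(\mu)$ are not equicontinuous. By the Banach–Steinhaus theorem they are unbounded in probability at some $\phi$. Extend $\phi$ continuously to $\mathbb R^d$ and take $K(x,y)=\phi(x)\phi(y)$.

4. Since $\mu=\int a_{x,1}\,d\mu(x)$, inequality (3) and dominated convergence give $\mathcal F\mu(u)\to0$ as $|u|\to\infty$. By Dirichlet's simultaneous approximation theorem, $\limsup_{|u|\to\infty}|\mathcal F\nu(u)|=1$. Now apply the first identity in (1), which holds for every finite signed measure on $\mathbb R^d$. ∎
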